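\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Small-Gain Theorem for Two Impulsive Systems with Different Impulse Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of a theorem of Dashkovskiy and Feketa. It concerns two coupled impulsive systems, each with its own impulse times, that have exponential ISS-Lyapunov functions with linear internal gains. If the product of these gains is less than one and a dwell-time condition holds, then the interconnection is uniformly input-to-state stable (ISS). The proof exhibits one quantity that never increases along a solution: the maximum of a weighted Lyapunov function and a constant determined by the input. No stopping times, partition of the state space or generalized gradients are needed. The rate coefficients and the gain are those of the original statement.
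\end{abstract}

\end{frontmatter}

\section{Introduction}

The state of an impulsive system follows a differential equation and is reset at prescribed times; see \cite{LBS89}. Its sensitivity to inputs is measured by input-to-state stability (ISS), a notion due to \cite{Son89}. \cite{HLT08} showed that ISS follows from an exponential Lyapunov function together with a dwell-time condition, which balances the flow against the jumps.

For interconnections, \cite{JMW96} built a Lyapunov function as the maximum of rescaled Lyapunov functions of two subsystems. The construction was carried over to networks by \cite{DRW10}, to impulsive networks with common impulse times by \cite{DKMN12} and \cite{DM13}, and to hybrid networks by \cite{MYL18}.

\cite{DF16} allowed two subsystems to jump at different times; see also their later article \citep{DF17}. Their main result is Theorem~\ref{thm2} below. It assumes exponential ISS-Lyapunov functions with linear gains whose product is less than one. It yields a Lyapunov function for the interconnection, and uniform ISS under a dwell-time condition.

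Their proof has two parts. The first verifies the Lyapunov inequalities on two regions of the state space and for three jump maps in turn. In the network setting, \cite{DRW10} cover the boundaries between such regions with Clarke's generalized gradient.

The second part passes from the Lyapunov inequalities to ISS, and is given by reference to \cite{DKMN12}. There, as in \cite{HLT08} and \cite{DM13}, time is cut into intervals on which the Lyapunov function lies alternately above and below a threshold. One iterates over the impulses in each interval of the first kind, and separately estimates the value with which it begins. \cite{MH20} shortened this by a comparison theorem, whose proof uses three stopping times and a contradiction. The time-varying Lyapunov functions of \cite{BA22} and \cite{ABT24} also lead to separate arguments before and after the threshold is reached. These three works treat more general rates than we do.

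The aim of this paper is to prove the theorem without these subdivisions. Our contribution is the observation that the function $w$ in \eqref{w} is nonincreasing. The ISS estimate is then just a comparison of its values at the two ends of the time interval. Apart from textbook facts on comparison functions and differential equations, we use only the theorems of Rademacher and Fubini.

The ingredients have known origins. The weight in $w$ is the usual integrating factor for linear impulsive inequalities \citep{LBS89}. Cutting off at a level set by the input is Stampacchia's truncation, which is used for ISS of partial differential equations by \cite{ZZ26}. It is known that an almost-everywhere gradient inequality suffices for a continuous vector field \citep[see][]{DGTZ20}. We reprove what we need by shifting the solution, a device modelled on the proof of Theorem~2.5.1 in \cite{Cla83}. The function \eqref{LF} is that of \cite{JMW96}, and it is a standard fact that a maximum has almost everywhere the gradient of any term attaining it.

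Section~2 explains the idea on a scalar system, and Section~3 fixes the setting. The dwell-time estimate is proved in Section~4 and the small-gain theorem in Section~5. Section~6 discusses the scope of the argument.

\section{Motivation}

\subsubsection{Example 1.}
Let $x\ge0$ obey $\dot x=-cx$ between impulses, and let an impulse of type $k$ replace $x$ by $\max\{e^{-d_k}x,|u|\}$. Fix a final time $T$. Denote by $a(t)$ the factor by which the system with $u=0$ multiplies its state between the times $t$ and $T$. Then $a(t)x(t)$ is constant between impulses. At an impulse it either keeps its value or is raised to $a(t)|u|$.

The dwell-time condition below gives $a\le e^\mu$. So if $|u|\le r$, the input can never raise $ax$ above $e^\mu r$, and
\[
\max\{a(t)x(t),\,e^\mu r\}
\]
does not depend on $t$. Comparing $t=T$ with the initial time bounds $x(T)$.\hfill$\square$

For a nonlinear system we replace $x$ by $V(x)$. The Lyapunov inequality for the flow is available only where $V(x)$ is large compared with the input. The maximum hides exactly the values at which it might fail, so ``constant'' simply becomes ``nonincreasing''.

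\section{Impulsive System with Several Jump Maps}

Let $\mathbb T_1,\ldots,\mathbb T_p\subset(t_0,\infty)$ be pairwise disjoint sets of impulse times. As usual, their union $\mathbb T$ has finitely many points in each bounded interval. Consider
\begin{equation}\label{eis}
\begin{aligned}
\dot x(t)&=f(x(t),u(t)), && t\notin\mathbb T,\\
x(t)&=g_k(x^-(t),u^-(t)), && t\in\mathbb T_k,
\end{aligned}
\end{equation}
with $x(t)\in\mathbb R^N$ and $u(t)\in\mathbb R^M$. The map $f$ is locally Lipschitz, and the maps $g_k$ are arbitrary. States and inputs are right-continuous and have left limits, marked by $(\cdot)^-$. Inputs are locally bounded. Between impulses $x$ is absolutely continuous and satisfies the differential equation almost everywhere.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_J$ for the supremum norm on $J$, and $N_k(t,s)$ for the number of points of $\mathbb T_k$ in $(s,t]$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their standard meaning.

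\begin{definition}
System \eqref{eis} is \emph{uniformly ISS} over a class $\mathcal S$ of impulse times if there are $\beta\in\mathcal{KL}$ and $\kappa\in\mathcal K_\infty$ with the following property. For all impulse times in $\mathcal S$, all initial states and all inputs, the solution exists for all $t\ge t_0$ and
\[
|x(t)|\le\max\{\beta(|x(t_0)|,t-t_0),\,\kappa(\|u\|_{[t_0,t]})\}.
\]
\end{definition}

Given rates $c,d_1,\ldots,d_p\in\mathbb R$ and constants $\mu,\lambda>0$, the class $\mathcal S[\mu,\lambda]$ consists of the impulse times that satisfy the \emph{dwell-time condition}
\begin{equation}\label{dtc}
-\sum_{k=1}^p d_kN_k(t,s)-(c-\lambda)(t-s)\le\mu
\end{equation}
for all $t\ge s\ge t_0$.

\section{Sufficient Conditions for ISS}

We call a function $V:\mathbb R^N\to[0,\infty)$ \emph{admissible} if it is continuous, positive definite, radially unbounded, and locally Lipschitz on $\mathbb R^N\setminus\{0\}$. By Rademacher's theorem it is differentiable almost everywhere. Inequalities involving a gradient are required for all $x$ outside a null set and all $u$.

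\begin{definition}\label{cand}
An admissible $V$ is a \emph{candidate exponential ISS-Lyapunov function} for \eqref{eis}, with rates $c,d_1,\ldots,d_p$ and gain $\gamma\in\mathcal K_\infty$, if $V(x)\ge\gamma(|u|)$ implies
\[
\nabla V(x)\cdot f(x,u)\le-cV(x),\quad V(g_k(x,u))\le e^{-d_k}V(x)
\]
for $k=1,\ldots,p$.
\end{definition}

We use the jump inequality in a maximum form, which is what the interconnection will provide. Remark~\ref{rem1} compares the two forms.

\begin{thm}\label{thm1}
Let $V$ be admissible, $\chi\in\mathcal K_\infty$, and $c,d_1,\ldots,d_p\in\mathbb R$. Assume that
\begin{gather}
V(x)\ge\chi(|u|)\ \Rightarrow\ \nabla V(x)\cdot f(x,u)\le-cV(x),\label{F}\\
V(g_k(x,u))\le\max\{e^{-d_k}V(x),\chi(|u|)\},\label{J}
\end{gather}
the latter for all $x$, $u$ and $k$. Then, for any $\mu,\lambda>0$, system \eqref{eis} is uniformly ISS over $\mathcal S[\mu,\lambda]$. For impulse times in this class and all $T\ge t_0$,
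\begin{equation}\label{est}
\begin{split}
V(x(T))\le e^\mu\max\{&e^{-\lambda(T-t_0)}V(x(t_0)),\\
&\chi(\|u\|_{[t_0,T]})\}.
\end{split}
\end{equation}
\end{thm}

\begin{pf}
Fix a solution, a time $T$ at which it exists, and $r>\chi(\|u\|_{[t_0,T]})$. For $t\in[t_0,T]$ put
\begin{align}
a(t)&:=\exp\Big(-c(T-t)-\sum_{k}d_kN_k(T,t)\Big),\notag\\
w(t)&:=\max\{a(t)V(x(t)),\,e^\mu r\}.\label{w}
\end{align}
We have $\dot a=ca$ between impulses, $a^-=e^{-d_k}a$ on $\mathbb T_k$, and $a(T)=1$. Condition \eqref{dtc} gives
\[
a(t)\le e^{\mu-\lambda(T-t)}\le e^\mu .
\]
We show that $w$ is nonincreasing.

\emph{Jumps.} At $t\in\mathbb T_k$, inequality \eqref{J} yields
\[
aV(x)\le\max\{a^-V(x^-),\,ar\}\le w^-,
\]
so $w\le w^-$.

\emph{Flow.} Let $(t',t'']\subset[t_0,T]$ contain no impulse. The solution might run inside the null set $Z$ on which $\nabla V$ does not exist or \eqref{F} fails, so we shift it. For $|y|\le1$ put
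\[
z(t):=x(t)+y,\quad w_y(t):=\max\{a(t)V(z(t)),e^\mu r\}.
\]
Since $a\le e^\mu$, replacing $V$ by the locally Lipschitz function $\max\{V,r\}$ does not change $w_y$. Hence $w_y$ is absolutely continuous on $[t',t'']$.

For each $t$, almost every $y$ satisfies $x(t)+y\notin Z$. By Fubini's theorem, almost every $y$ satisfies this for almost all $t$. Fix such a $y$. At almost every $t$ with $w_y(t)=e^\mu r$ we have $\dot w_y=0$, because $w_y$ is at its minimum. At almost every other $t$ we have $V(z)>r>\chi(|u|)$, and \eqref{F} at the point $z$ gives
\begin{align*}
\dot w_y&=a\big(cV(z)+\nabla V(z)\cdot f(x,u)\big)\\
&\le a\,\nabla V(z)\cdot\big(f(x,u)-f(z,u)\big)\le L|y|.
\end{align*}
Here $L\ge0$ is independent of $t$ and $y$, since $\max\{V,r\}$ and $f$ are Lipschitz on bounded sets. Integrating and letting $y\to0$ through such $y$, we get $w(t'')\le w(t')$.

Thus $V(x(T))\le w(T)\le w(t_0)$. This becomes \eqref{est} as $r$ decreases to $\chi(\|u\|_{[t_0,T]})$.

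Finally, choose $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$. By \eqref{est} the solution cannot escape in finite time, so it is global. The ISS estimate holds with $\beta(\xi,t)=\alpha_1^{-1}(e^{\mu-\lambda t}\alpha_2(\xi))$ and $\kappa(\xi)=\alpha_1^{-1}(e^\mu\chi(\xi))$, which do not depend on the impulse times.
\end{pf}

\begin{remark}\label{rem1}
Theorem~1 of \cite{DF16} starts from Definition~\ref{cand} instead. For continuous $g_k$ it follows from the theorem above, as in \citet[Proposition~3.2]{DM13}. Indeed, let $\omega(\xi)$ be the maximum of $V(g_k(x,u))$ over all $k$, $|u|\le\xi$ and $V(x)\le\gamma(\xi)$. This function is nondecreasing, and it tends to $0$ as $\xi\to0$ because Definition~\ref{cand} forces $g_k(0,0)=0$. Any $\chi\in\mathcal K_\infty$ above $\gamma$ and $\omega$ satisfies \eqref{F} and \eqref{J}.

Some control of the jumps below the threshold is necessary, as \cite{BA22} point out. Take $\dot x=-x$, with $g_1(x,u)=1/x$ for $0<|x|<|u|$ and $g_1(x,u)=x/2$ otherwise. Then $V=|x|$ satisfies Definition~\ref{cand} with $c=1$, $d_1=\ln2$ and $\gamma=\mathrm{id}$, and \eqref{dtc} holds with $\lambda=1$. Yet for $u\equiv1$ the state after the first impulse is unbounded as $x(t_0)\searrow0$. The small-gain theorem is not affected, since its hypotheses give \eqref{J} directly.
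\end{remark}

\section{Interconnected impulsive systems}

Consider two subsystems with states $x_i\in\mathbb R^{N_i}$, inputs $u_i$ and impulse times $\widehat{\mathbb T}_i$, $i=1,2$. Write $x=(x_1,x_2)$, $u=(u_1,u_2)$ and $\mathbb T=\widehat{\mathbb T}_1\cup\widehat{\mathbb T}_2$. The dynamics are
\begin{equation}\label{intsyst}
\begin{aligned}
\dot x_i(t)&=f_i(x(t),u_i(t)), && t\notin\mathbb T,\\
x_i(t)&=\hat g_i(x^-(t),u_i^-(t)), && t\in\widehat{\mathbb T}_i,
\end{aligned}
\end{equation}
with locally Lipschitz $f_i$, and $x_i$ does not jump outside $\widehat{\mathbb T}_i$. This is system \eqref{eis} with $f=(f_1,f_2)$, $p=3$ and
\begin{align*}
g_1&=(\hat g_1,x_2), & \mathbb T_1&=\widehat{\mathbb T}_1\setminus\widehat{\mathbb T}_2,\\
g_2&=(x_1,\hat g_2), & \mathbb T_2&=\widehat{\mathbb T}_2\setminus\widehat{\mathbb T}_1,\\
g_3&=(\hat g_1,\hat g_2), & \mathbb T_3&=\widehat{\mathbb T}_1\cap\widehat{\mathbb T}_2.
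\end{align*}

\begin{definition}\label{sub}
Let $\{i,j\}=\{1,2\}$. An admissible function $V_i$ on $\mathbb R^{N_i}$ is an \emph{exponential ISS-Lyapunov function for subsystem $i$}, with rates $c_i,\hat d_i\in\mathbb R$, linear gain $\gamma_{ij}>0$ and input gain $\gamma_i\in\mathcal K_\infty$, if
\begin{multline*}
V_i(x_i)\ge\max\{\gamma_{ij}V_j(x_j),\gamma_i(|u_i|)\}\\
\Rightarrow\ \nabla V_i(x_i)\cdot f_i(x,u_i)\le-c_iV_i(x_i)
\end{multline*}
and, for all $x$ and $u_i$,
\[
V_i(\hat g_i(x,u_i))\le\max\{e^{-\hat d_i}V_i(x_i),\gamma_{ij}V_j(x_j),\gamma_i(|u_i|)\}.
\]
\end{definition}

The following is Theorem~2 of \cite{DF16}. We make the constant $s_1$ explicit and omit the assumption $\hat d_i\ne0$, which is not needed.

\begin{thm}\label{thm2}
Let $V_1,V_2$ be as in Definition~\ref{sub}, and assume $\gamma_{12}\gamma_{21}<1$. Put $s_1:=\sqrt{\gamma_{12}/\gamma_{21}}$ and let $\varepsilon>0$. Then
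\begin{equation}\label{LF}
V(x):=\max\{V_1(x_1)/s_1,\,V_2(x_2)\}
\end{equation}
is a candidate exponential ISS-Lyapunov function for \eqref{intsyst} with the rates
\begin{align*}
c&:=\min\{c_1,c_2\},\\
d_1&:=\min\{\hat d_1,-\ln(\gamma_{12}/s_1),-\varepsilon\},\\
d_2&:=\min\{\hat d_2,-\ln\gamma_{21},-\varepsilon\},\\
d_3&:=\min\{\hat d_1,\hat d_2,-\ln(\gamma_{12}/s_1),-\ln\gamma_{21}\}
\end{align*}
and the gain
\[
\gamma:=\max\{e^{d_1},e^{d_2},e^{d_3},1\}\,\max\{\gamma_1/s_1,\gamma_2\}.
\]
For all $\mu,\lambda>0$, system \eqref{intsyst} is uniformly ISS over the class $\mathcal S[\mu,\lambda]$ defined by these rates.
\end{thm}

\begin{pf}
Put $W_1(x):=V_1(x_1)/s_1$, $W_2(x):=V_2(x_2)$ and $\chi:=\max\{\gamma_1/s_1,\gamma_2\}$. The function $V=\max\{W_1,W_2\}$ is continuous, positive definite and radially unbounded. Near any $x\ne0$ it is the maximum of those $W_i$ with $x_i\ne0$, so it is admissible.

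The scaling makes both internal gains equal to
\[
\rho:=\gamma_{12}/s_1=s_1\gamma_{21}=\sqrt{\gamma_{12}\gamma_{21}}<1 .
\]
Since $W_1,W_2\le V$ and $|u_i|\le|u|$, Definition~\ref{sub} gives, for $i=1,2$,
\begin{gather}
W_i\ge\max\{\rho V,\chi(|u|)\}\ \Rightarrow\ \nabla W_i\cdot f\le-c_iW_i,\label{Fi}\\
W_i(g_3)\le\max\{e^{-\hat d_i}V,\rho V,\chi(|u|)\},\label{Ji}
\end{gather}
where the arguments $x$ and $(x,u)$ are suppressed. We verify \eqref{F} and \eqref{J}.

\emph{Flow.} At almost every $x$, the functions $V,W_1,W_2$ are differentiable and \eqref{Fi} is valid. At such an $x$, choose $i$ with $V(x)=W_i(x)$. The nonnegative function $V-W_i$ vanishes at $x$, so $\nabla V(x)=\nabla W_i(x)$. If $V(x)\ge\chi(|u|)$, the premise of \eqref{Fi} holds because $\rho\le1$. Hence $\nabla V\cdot f\le-c_iV\le-cV$, which is \eqref{F}.

\emph{Jumps.} The rates satisfy
\begin{equation}\label{rates}
\begin{aligned}
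e^{-d_k}&\ge\max\{e^{-\hat d_k},1\},\quad k=1,2,\\
e^{-d_3}&\ge\max\{e^{-\hat d_1},e^{-\hat d_2},\rho\}.
\end{aligned}
\end{equation}
If $k\in\{i,3\}$, subsystem $i$ jumps and $W_i(g_k)=W_i(g_3)$ obeys \eqref{Ji}. Otherwise it stays put and $W_i(g_k)=W_i\le V$. By \eqref{rates} and $\rho\le1$, in both cases $W_i(g_k)\le\max\{e^{-d_k}V,\chi(|u|)\}$. Taking the maximum over $i$ gives \eqref{J}.

If $V\ge\gamma(|u|)$, then $V\ge\chi(|u|)$ and $e^{-d_k}V\ge\chi(|u|)$. So \eqref{F} and \eqref{J} give the inequalities of Definition~\ref{cand}. Uniform ISS follows from Theorem~\ref{thm1}.
\end{pf}

\begin{remark}
\cite{DF16} assume the $V_i$ to be locally Lipschitz only away from the origin, but call $V$ locally Lipschitz without qualification. This has to be read as we have read it. Indeed, $V(x_1,0)=V_1(x_1)/s_1$ and $V(0,x_2)=V_2(x_2)$, so $V$ is locally Lipschitz on all of $\mathbb R^N$ exactly when both $V_i$ are locally Lipschitz everywhere. Theorem~\ref{thm2} therefore also holds if that stronger regularity is both assumed and concluded.
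\end{remark}

\section{Discussion and Conclusion}

The two proofs use the same elementary fact: where a maximum touches one of its terms and both are differentiable, the derivatives agree. In Theorem~\ref{thm2} the term is the larger subsystem function, and ties need no separate treatment. In Theorem~\ref{thm1} it is the constant $e^\mu r$, and threshold crossings need none. The signs of the rates never enter the proof of Theorem~\ref{thm1}. The shift by $y$ serves only to handle nonsmooth $V$; for $V\in C^1$ one takes $y=0$.

The argument gives slightly more than was stated. The factor $e^\mu$ in \eqref{est} has no companion $e^{|d_k|}$, unlike the corresponding estimate in \cite{DKMN12}. Theorem~\ref{thm1} holds with the same proof for countably many jump maps satisfying \eqref{J} with a common $\chi$. The proof of Theorem~\ref{thm2} works for any $s_1>0$ with $\rho:=\max\{\gamma_{12}/s_1,s_1\gamma_{21}\}\le1$ and any jump rates satisfying \eqref{rates}.

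One limitation of the original theorem remains. By \eqref{rates} we have $d_1,d_2\le0$, so a stabilizing jump of a single subsystem earns no credit in the dwell-time condition. We have also not addressed nonlinear gains or non-exponential rates.

\end{document}
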